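# The Exact Noise Threshold of RBF Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šorel and Šíma implemented any $m$-state finite automaton by a recurrent network of $O(\sqrt{m\log m})$ RBF units with maximum norm that tolerates small analog noise. We determine how much noise such networks can tolerate when an adversary perturbs every stored state by at most $\varepsilon$. For each continuous activation function $\sigma$ that falls monotonically from 1 to 0, there is an explicit threshold $\varepsilon_\sigma$. Below it, $O(\sqrt{m\log m})$ units still suffice. At and above it, no network with one output unit distinguishes two nonempty words, whatever its size and in any monotone norm. For the Gaussian function the threshold is about $0.2905$, or $0.3353$ if noisy states are confined to $[0,1]$. Fully parallel Gaussian networks have a strictly smaller threshold for simulating all automata in every $\ell_p$ norm with $p<\infty$. Finally, for the maximum norm, convex $\sigma$ and confined states, the threshold does not change when the whole network serves as the output.

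*Key words:* Radial basis function; Neural network; Finite automaton; Analog noise; Noise threshold; Lower bound

## 1 RBF Networks and Analog Noise

Analog noise limits recurrent networks with a bounded state space to regular languages [3,6]. What remains of their power depends on the noise. Sigmoidal networks simulate every finite automaton when the perturbations are bounded and small enough [2,6,11]. Under Gaussian noise they recognize only definite languages, in which membership depends on a bounded suffix of the input [7].

Šorel and Šíma [12] proved a positive result of this kind for networks of *radial basis function* (RBF) units. They showed that one RBF unit with maximum norm computes a NAND of any number of literals, and obtained an *RBF neuromaton* of size $O(\sqrt{m\log m})$ for every $m$-state automaton. Their simulation is stable if the activation function has a suitable inflexion. In their Gaussian example, errors of up to $0.05$ contract by a factor of $0.91$, which leaves room for fresh noise of $0.0045$ per update.

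We ask how far this robustness can be improved. A sigmoidal perceptron can be made arbitrarily sharp by increasing its gain, so one with a self-loop stores a bit under any noise smaller than half of its range. An RBF unit has no such parameter, because changing its width only rescales distances. The difference between two of its outputs is therefore limited by the *ratio* of the two distances from its center.

This gives a simple upper bound on the tolerable noise (Theorem 5). To attain it, a unit needs inputs that are almost exactly 0 or 1 before the noise is added, whereas its own output is far from such values. Indeed, a Gaussian gate that uses one representation of bits for its inputs and its output, as in [12], fails for noise above about $0.170$ (Proposition 6). We show that the bound is nevertheless the exact threshold, and that the size $O(\sqrt{m\log m})$ is available at every smaller noise level (Theorem 3). The construction restores a weak signal by a bundle of narrow units. The adversary can decide which of them fires but cannot silence them all, and the maximum norm collects the bundle at no cost in noise.

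Bundles and restoring stages go back to von Neumann [8], although his bundles are read by majority. The ability of maximum-norm units to compute disjunctions robustly comes from [12] and also appears in work on certified robustness [13]. Exact noise thresholds are known for Boolean formulas with random gate failures [4,5], and a threshold for analog gates with Gaussian noise was computed numerically in [14]. We know of no earlier threshold result for recurrent RBF networks.

Section 2 fixes the model and Section 3 gives the construction. Section 4 proves its optimality. It also bears on the question in [12] about other norms: no monotone norm tolerates more noise, and for fully parallel Gaussian networks every other $\ell_p$ norm tolerates strictly less. Section 5 shows that sufficiently strong noise erases the memory of an entire maximum-norm network, in many cases already at the same threshold. Section 6 gives examples and Section 7 lists open problems.

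## 2 Preliminaries

### 2.1 Noisy RBF Neuromata

Throughout, the *activation function* $\sigma:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $\sigma(0)=1$ and $\lim_{\xi\to\infty}\sigma(\xi)=0$. The main example is the Gaussian function $e^{-\xi^2}$.

A network has $s$ units, including two distinct units inp and out. Each unit $j\ne\mathrm{inp}$ has a set of predecessors, a real *center* $\vec c_j$ with one coordinate $c_{ji}$ for each predecessor $i$, and a *width* $b_j>0$. When $j$ is updated at time $t\ge1$, it computes
$$y=\sigma\left(\frac{\|\vec x-\vec c_j\|}{b_j}\right),\tag{1}$$
where $\vec x$ lists the states of its predecessors at time $t-1$. A norm is *monotone* if $|v_i|\le|u_i|$ for all $i$ implies $\|\vec v\|\le\|\vec u\|$. All $\ell_p$ norms are monotone, including the maximum norm.

The updates follow a fixed schedule of period $\tau$, the *time overhead*, and every non-input unit is updated at least once per period. The network is *fully parallel* if all these units are updated at every step. Bit $w_i$ of a word $w_1\ldots w_k$ is supplied to inp at time $\tau(i-1)$ as a value $\varrho(w_i)\in[0,1]$. The answer is the state of out at time $\tau k$.

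A unit thus receives a *clean value* $y\in[0,1]$ as its initial value, as an input, or from (1). On each such occasion an adversary chooses the *state* that is actually stored from an interval $I(y)$. All successors read this same state until it is replaced. For $0<\varepsilon<1/2$ we treat two kinds of noise together:

- *free noise*, where $I(y)=[y-\varepsilon,y+\varepsilon]$ and we put $h=\varepsilon$;
- *confined noise*, where $I(y)=[y-\varepsilon,y+\varepsilon]\cap[0,1]$ and we put $h=\varepsilon/2$.

In both cases $I(y)$ has length at least $2h$, and
$$\operatorname{dist}(I(y),I(y'))=\max(0,|y-y'|-2\varepsilon)\le\Delta,\qquad\text{where }\Delta=1-2\varepsilon.\tag{2}$$

A *run* is a computation with particular choices of the adversary. The network *recognizes* $L\subseteq\{0,1\}^*$ *under noise* $\varepsilon$ if no run on a word in $L$ gives the same answer as a run on a word outside $L$. Our negative results use only this weak requirement. Our construction puts the two kinds of answers into two disjoint closed intervals.

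### 2.2 The Critical Noise Level

For $\lambda\ge1$ define the *contrast*
$$G(\lambda)=\sup_{\xi>0}\,\bigl(\sigma(\xi)-\sigma(\lambda\xi)\bigr).$$
For any width $b$ and distances $r,r'\ge0$,
$$r'\le\lambda r\quad\Longrightarrow\quad\sigma(r/b)-\sigma(r'/b)\le G(\lambda).\tag{3}$$
The value $G(\lambda)$ is the modulus of continuity, at $\ln\lambda$, of the uniformly continuous function $t\mapsto\sigma(e^t)$. Hence $G$ is continuous and nondecreasing, with $G(1)=0$ and limit 1 at infinity.

Put
$$R=R(\varepsilon)=1+\frac{\Delta}{h},$$
which is $1/\varepsilon-1$ for free noise and $2/\varepsilon-3$ for confined noise. The function $G(R(\varepsilon))-2\varepsilon$ decreases strictly and continuously from $1$ to $-1$ on $(0,1/2)$. The *threshold* $\varepsilon_\sigma$ is its unique zero:
$$G(R(\varepsilon_\sigma))=2\varepsilon_\sigma.\tag{4}$$

## 3 The Construction below the Threshold

Fix $0<\delta<1/2$. A *bundle* is a set of units. It is *on* if at least one of its clean values is at least $1-\delta$, and *off* if all of them are at most $\delta$. Lemma 1 converts any separation of two intervals, however small, into this form. Lemma 2 converts bundles back into intervals while computing their disjunction.

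**Lemma 1** *Let $J,J'\subseteq[-1/2,3/2]$ be closed intervals at distance $\gamma>0$. Let $\xi_0,\xi_1>0$ satisfy $\sigma(\xi_0)\ge1-\delta$ and $\sigma(\xi_1)\le\delta$. There is a bundle of at most*
$$K=1+\frac{\ln(2/\gamma)}{\ln(1+\xi_0/\xi_1)}\tag{5}$$
*units, all reading a single state $x$, which is on if $x\in J$ and off if $x\in J'$.*

PROOF. Let $d_n=\gamma(1+\xi_0/\xi_1)^n$. For every $n\ge0$ with $d_n\le2$, take a unit of width $d_n/\xi_1$ whose center lies at distance $d_n$ from $J'$, on the side of $J$.

If $x\in J'$, the argument of $\sigma$ is at least $\xi_1$ in every unit, so the bundle is off. If $x\in J$, then $d_n\le\operatorname{dist}(x,J')<d_{n+1}$ for one of the chosen $n$. The distance from $x$ to the $n$th center is then less than $d_n\xi_0/\xi_1$. Thus this unit has clean value at least $\sigma(\xi_0)$. $\square$

**Lemma 2** *Let $\varepsilon<\varepsilon_\sigma$. There are $\delta\in(0,1/2)$, $b>0$ and disjoint closed intervals $J_0\supseteq I(1)$, $J_1\supseteq I(0)$ in $[-1/2,3/2]$ with the following property. Let a unit with maximum norm, width $b$ and all center coordinates equal to $\varepsilon-h$ read any number of bundles. Its state lies in $J_0$ if all the bundles are off, and in $J_1$ if one of them is on.*

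PROOF. Since $G(R)>2\varepsilon$, there is $\xi>0$ with $\sigma(\xi)-\sigma(R\xi)>2\varepsilon$. Put $b=h/\xi$, so that $R\xi=(h+\Delta)/b$. By continuity, the intervals
$$J_0=\left[\sigma\!\left(\frac{h+\delta}{b}\right)-\varepsilon,\ 1+\varepsilon\right],\qquad J_1=\left[-\varepsilon,\ \sigma\!\left(\frac{h+\Delta-\delta}{b}\right)+\varepsilon\right]\tag{6}$$
are disjoint for all sufficiently small $\delta>0$. They contain $I(1)$ and $I(0)$, respectively.

If all bundles are off, every state read by the unit lies in $[\varepsilon-2h,\varepsilon+\delta]$. The distance from the center is at most $h+\delta$, so the new state lies in $J_0$. If some bundle is on, one of the states read is at least $1-\delta-\varepsilon$. The distance is then at least $h+\Delta-\delta$, so the new state lies in $J_1$. $\square$

**Theorem 3** *Let $\varepsilon<\varepsilon_\sigma$. The language of any deterministic finite automaton with $m\ge2$ states is recognized under noise $\varepsilon$ by a fully parallel network with maximum norm, time overhead 6 and $O(K\sqrt{m\log m})$ units. Here $K$ depends only on $\sigma$ and the noise. For the Gaussian function and $\eta=\varepsilon_\sigma-\varepsilon\to0$, one can take $K=O(\eta^{-1/2}\log^{3/2}(1/\eta))$.*

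PROOF. Encode the automaton states by $q=\lceil\log_2m\rceil+1$ bits, one of which indicates acceptance. The transition function becomes a map $\{0,1\}^{q+1}\to\{0,1\}^q$. By [12, Lemma 1], every such map has a depth-3 circuit with $O(\sqrt{q2^{q}})=O(\sqrt{m\log m})$ gates, each a NAND of literals. After inserting at most two copying gates per gate or input, we may assume that every edge joins consecutive layers and that all outputs lie in the third layer.

Represent a bit $z$ by any state in $J_z$, and put $\varrho(0)=1$, $\varrho(1)=0$. Replace each gate by a unit from Lemma 2. To each of these units, and to inp, attach two bundles from Lemma 1, one for $(J,J')=(J_0,J_1)$ and one for $(J,J')=(J_1,J_0)$.

A NAND of literals has value 1 exactly when one of its literals is false. Let its unit read, for each literal, the bundle that is on when the literal is false. By the two lemmas, if the inputs of a gate are correctly represented at time $t$, its value is correctly represented at time $t+2$ in every run.

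Identify the $q$ state inputs of the circuit with its $q$ output units, and initialize these with the code of the initial state. By induction they represent, at time $6k$, the automaton state reached after $k$ bits. Their values at other times are not used. The acceptance bit serves as out.

For the Gaussian function, take in Lemma 2 the point $\xi$ at which the supremum defining $G(R(\varepsilon_\sigma))$ is attained. Then $\sigma(\xi)-\sigma(R\xi)\ge2\varepsilon+2\eta$. Since $|\sigma'|\le1$, the choice $\delta=b\eta/2$ leaves a distance $\gamma\ge\eta$ between the intervals (6). Now use (5) with $\xi_0=\sqrt\delta$ and $\xi_1=\sqrt{\ln(1/\delta)}$. $\square$

## 4 Optimality of the Construction

For a run on a nonempty word, the *final distance* is the norm in (1) at the last update of out. The following lemma reduces the confusion of two words to a comparison of final distances.

**Lemma 4** *Let $G(\lambda)\le2\varepsilon$, and let $w,w'$ be nonempty words. Suppose that some runs on $w$ and $w'$ have final distances with $r'\le\lambda r$, and that some runs on $w$ and $w'$ have final distances with $r\le\lambda r'$. Then there are runs on $w$ and $w'$ with the same answer.*

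PROOF. Let $Y$ and $Y'$ be the sets of possible final clean values of out on $w$ and $w'$. Every state has the form $y+e$ with $|e|\le\varepsilon$, projected onto $[0,1]$ if the noise is confined. Hence $Y$ and $Y'$ are continuous images of cubes, and so they are compact intervals. By (3), both $\min Y-\max Y'$ and $\min Y'-\max Y$ are at most $2\varepsilon$. Thus some $y\in Y$ and $y'\in Y'$ satisfy $|y-y'|\le2\varepsilon$, and $I(y)$ meets $I(y')$ by (2). $\square$

Given clean values $y,y'$ and a center coordinate $c$, put
$$u=\max_{x\in I(y)}|x-c|,\qquad v=\min_{x'\in I(y')}|x'-c|.$$
The length of $I(y)$ and the triangle inequality give
$$u\ge h,\qquad v\le u+\operatorname{dist}(I(y),I(y'))\le u+\Delta\le Ru.\tag{7}$$

**Theorem 5** *Let $\varepsilon\ge\varepsilon_\sigma$. A language recognized under noise $\varepsilon$ by a network with monotone norms contains either all nonempty words or none.*

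PROOF. Take nonempty words $w,w'$ and consider the states read at the last update of out. On $w$, let the adversary choose each of them as far as possible from the corresponding center coordinate of out. On $w'$, let it choose each as near as possible. By (7) and monotonicity, $r'\le Rr$. The roles of the words can be exchanged and $G(R)\le2\varepsilon$, so Lemma 4 applies. $\square$

Theorems 3 and 5 identify $\varepsilon_\sigma$ as the exact threshold. A similar argument limits the one-unit gates of [12].

**Proposition 6** *Consider free noise, a unit with a monotone norm, and disjoint compact intervals $J_0,J_1$. Let $g$ be a nonconstant Boolean function. Suppose that whenever the unit reads states in $J_{z_1},\ldots,J_{z_n}$, every state it can store lies in $J_{g(z_1,\ldots,z_n)}$. Then*
$$\varepsilon\le\sup_{\lambda\ge1}\frac{G(\lambda)}{1+\lambda}.\tag{8}$$

PROOF. Both intervals have length at least $2\varepsilon$. Let $\gamma$ be their distance and put $\lambda=1+\gamma/\varepsilon$. Take Boolean inputs $\vec z$ and $\vec z\,'$ whose values are represented by the upper and the lower interval, respectively. Represent $\vec z$ by the states farthest from the center and $\vec z\,'$ by the nearest ones. As in (7), the distances satisfy $r'\le\lambda r$. The two clean values therefore differ by at most $G(\lambda)$. They must differ by at least $\gamma+2\varepsilon=(1+\lambda)\varepsilon$. $\square$

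For fully parallel Gaussian networks we next show that both the large bundles and the maximum norm are needed near the threshold. The reason is that under random noise a single unit rarely carries an almost perfect signal.

**Lemma 7** *Consider a fully parallel Gaussian network with the $\ell_p$ norm, $1\le p\le\infty$, and let $\varepsilon\ge1/4$ and $0<\delta\le1/4$. Take two random runs, possibly dependent, in each of which every state is chosen uniformly from its interval. Let $y,y'$ be the clean values computed by a given unit at a given update of each run. Then*
$$\Pr\bigl(|y-y'|>1-\delta\bigr)\le400\sqrt\delta.$$

PROOF. A unit without predecessors is constant. Otherwise let $N$ be the norm of the all-ones vector indexed by its predecessors, and let $b$ be its width. States lie in $[-1/2,3/2]$ and $|\sigma'|\le1$, so $|y-y'|\le2N/b$. We may therefore assume $b\le4N$.

If $|y-y'|>1-\delta$, then one of the two values exceeds $1-\delta$. In that run the distance from the center is less than $b\sqrt{2\delta}\le\theta N$, where $\theta=4\sqrt{2\delta}$. By the power mean inequality, the mean of the coordinate distances is less than $\theta$. Hence at least half of them are less than $2\theta$.

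Each state has density at most $1/(2h)\le4$, so a given coordinate distance is less than $2\theta$ with probability at most $16\theta$. By Markov's inequality, at least half of them are this small with probability at most $32\theta$. The two runs together give $64\theta\le400\sqrt\delta$. $\square$

**Theorem 8** *Let $L$ contain exactly one of two words that have length at least 2 and end with the same bit. Consider fully parallel Gaussian networks recognizing $L$ under noise $\varepsilon=\varepsilon_\sigma-\eta$, where $\eta>0$.*

*(i) With the maximum norm, they need $\Omega(\eta^{-1/2})$ units as $\eta\to0$.*

*(ii) For each $1\le p<\infty$ there is $\eta_p>0$, independent of $L$, such that for $\eta\le\eta_p$ no such network with the $\ell_p$ norm exists.*

PROOF. The Gaussian contrast is
$$G(\lambda)=(1-\lambda^{-2})\,\lambda^{-2/(\lambda^2-1)},\tag{9}$$
which has a continuous positive derivative for $\lambda>1$. For both kinds of noise, (4) gives $0.29<\varepsilon_\sigma<0.34$. For small $\eta$ we thus have $\varepsilon\ge1/4$, $\Delta\ge1/4$ and $1/8\le h\le1/2$. Define $\lambda$ by $G(\lambda)=2\varepsilon$. Since $G(2)<1/2$, we have $2<\lambda<R$. Both $\lambda$ and $R$ are within $O(\eta)$ of $R(\varepsilon_\sigma)$.

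Call the two words $w,w'$, in either order. By Lemma 4, the network fails if we can always find runs with $r'\le\lambda r$.

Generate random runs as in Lemma 7, giving the last input bit the same state in both. One step before the end, let $y_i,y_i'$ be the clean values of a non-input predecessor $i$ of out. At this step replace the random choice by the farthest state on $w$ and the nearest state on $w'$. Denote the resulting coordinate distances by $u_i,v_i$.

For $0<\delta\le1/4$, let $E_i$ be the event $|y_i-y_i'|>1-\delta$. Outside $E_i$, (2) and (7) give
$$v_i\le u_i+\Delta-\delta\le(R-\delta/h)u_i\le(R-2\delta)u_i.\tag{10}$$
If inp is a predecessor of out, its two coordinate distances are equal.

(i) Take $\delta=(R-\lambda)/2=O(\eta)$. If $400s\sqrt\delta<1$, then with positive probability no $E_i$ occurs, and (10) gives $r'\le\lambda r$. Hence $s\ge1/(400\sqrt\delta)=\Omega(\eta^{-1/2})$.

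(ii) Take $\delta=800^{-2}$, so that $\Pr(E_i)\le1/2$. Let $\eta$ be small enough that $\lambda>R-2\delta$, and put $D_i=v_i^p-\lambda^pu_i^p$.

We always have $D_i\le R^p-\lambda^p$. For $u_i\le1$ this follows from (7), and for $u_i>1$ we have $v_i\le2u_i$ and so $D_i\le0$. Outside $E_i$, (10) gives $D_i\le-8^{-p}(\lambda^p-(R-2\delta)^p)$. Therefore
$$\mathbb E D_i\le(R^p-\lambda^p)-\tfrac12\,8^{-p}\bigl(\lambda^p-(R-2\delta)^p\bigr).$$
The right side does not depend on the network and has a negative limit as $\eta\to0$. The input coordinate, if present, contributes a nonpositive term. So for small $\eta$ some pair of runs has $\sum_iD_i\le0$, which means $r'\le\lambda r$. $\square$

For a fixed regular language as in Theorem 8, such as parity, Theorem 3 matches part (i) up to a factor $O(\log^{3/2}(1/\eta))$.

## 5 Loss of Memory in the Whole Network

Theorem 5 attacks only the output unit, so information might still survive elsewhere. For a limited time it can. Given any $\varepsilon<1/2$, take $\delta<1/2-\varepsilon$ and apply Lemma 1 to $J=[1-\delta-\varepsilon,1+\varepsilon]$ and $J'=[-\varepsilon,\delta+\varepsilon]$. Attaching such a bundle to every unit of a given bundle produces a larger bundle that preserves both "on" and "off". A tree of depth $d$ therefore keeps a bit for $d$ steps.

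We show that with the maximum norm and sufficiently strong noise this cannot go on indefinitely. The difficulty is that a perturbation is shared by all successors of a unit, and cannot in general be directed against all of them. We assign perturbations to successors along disjoint paths. Related ideas are the matching of clauses to private variables in Tarsi's lemma [1] and the use of disjoint paths in structural controllability [9].

Put $\mu=\min(h,\Delta/2)$, so that $1+\Delta/\mu=\max(R,3)$.

**Lemma 9** *If $|y-y'|\le2\varepsilon$, then for every real $c$ there are $x\in I(y)$ and $x'\in I(y')$ such that $|x-c|\ge\mu$, $|x'-c|\ge\mu$ and $|x-x'|\le\Delta$.*

PROOF. Choose $z\in I(y)\cap I(y')$. If $|z-c|\ge\mu$, take $x=x'=z$. Otherwise both closed intervals meet $(c-\mu,c+\mu)$ and have length at least $2\mu$. Each therefore contains one of the points $c\pm\mu$. Taking such points as $x$ and $x'$ gives $|x-x'|\le2\mu\le\Delta$. $\square$

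**Theorem 10** *Let $\varepsilon\ge\max(\varepsilon_\sigma,G(3)/2)$, and consider a network of $s$ units with maximum norm. Any two words of equal length that agree in their last $s^2$ bits admit runs that end with identical states in all non-input units.*

PROOF. We may assume that the common length $k$ exceeds $s^2$. Unfold the computation into an acyclic graph. Its vertices, called *events*, are the occasions on which a unit receives a clean value. Each update has an incoming edge from every event whose state it reads. Period 0 consists of the initializations of the non-input units. Period $i\ge1$ consists of the $i$th input event and the updates at times $\tau(i-1)+1,\ldots,\tau i$. An edge either stays within a period or leads to the next one.

Let $A$ be the set of input events in the last $s^2$ periods, and let $B$ be the set of last updates of the $s-1$ non-input units. Menger's theorem [10] states that the maximum number of vertex-disjoint paths from $A$ to $B$ equals the minimum size of a vertex set meeting all paths from $A$ to $B$. Take such a family of paths and such a set $C$. Then $|C|\le s-1$, and $C$ consists of exactly one vertex from each path of the family. Cut each of these paths off at its vertex in $C$, and call the resulting initial segments *tracks*.

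Let $Z$ be the set of events from which some path, possibly of length zero, reaches $B$ without meeting $C$. Then $B\subseteq Z\cup C$, and every predecessor of an event in $Z$ lies in $Z\cup C$. No event of $A$ or of a track lies in $Z$, since $C$ meets all paths from $A$ to $B$.

We claim that no earlier input event lies in $Z$ either. Suppose that a path $Q$ leads from such an event to $B$ and avoids $C$. Split the last $s^2$ periods into $s$ blocks of $s$ periods. One block contains no event of $C$, and $Q$ has an event $e$ in the last period of this block. The unit of $e$ is reachable from inp in the network, hence by a path with at most $s-1$ edges. Tracing that path backward from $e$ in the unfolded graph, we reach an input event without leaving the block. Together with the rest of $Q$, this gives a path from $A$ to $B$ that avoids $C$, a contradiction.

Now construct both runs together, in time order. At an event with clean values $y,y'$, use the following rules.

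1. If the event lies on a track and is not its end, apply Lemma 9. Take for $c$ the center coordinate with which the next event of the track reads it.
2. Otherwise choose a closest pair of points of $I(y)$ and $I(y')$.

The tracks are disjoint, so the first rule is unambiguous. Both rules give states that differ by at most $\Delta$.

We verify by induction that $|y-y'|\le2\varepsilon$ at every event of a track, so that Lemma 9 is applicable. A track begins in $A$, where $y=y'$. At any later event of the track, the first rule ensures that both distances $r,r'$ from the center are at least $\mu$. All the states read differ by at most $\Delta$ between the runs, so $|r-r'|\le\Delta$. Each distance is thus at most $\max(R,3)$ times the other, and (3) gives
$$|y-y'|\le\max(G(R),G(3))\le2\varepsilon.$$

In particular, the second rule produces equal states at all events of $C$. Each event of $Z$ is an initialization, or an update that reads only events of $Z\cup C$. By induction its two clean values are equal, and the second rule makes its two states equal. Since $B\subseteq Z\cup C$, the theorem follows. $\square$

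**Corollary 11** *Suppose that the noise is free and $G(3)\le1/2$, or that it is confined and $G(3)\le2/3$. The latter inequality holds for every convex $\sigma$. Let the answer of a maximum-norm network be the vector of all its non-input states. Then every regular language can be recognized for $\varepsilon<\varepsilon_\sigma$, whereas $1\{0,1\}^*$ cannot be recognized for $\varepsilon\ge\varepsilon_\sigma$.*

PROOF. The equation $R(\varepsilon_3)=3$ has the solution $\varepsilon_3=1/4$ for free noise and $\varepsilon_3=1/3$ for confined noise. The assumption says that $G(R(\varepsilon_3))\le2\varepsilon_3$, so $\varepsilon_\sigma\le\varepsilon_3$. Hence $G(3)\le G(R(\varepsilon_\sigma))=2\varepsilon_\sigma$, and Theorems 3 and 10 apply. For convex $\sigma$ we have $\sigma(\xi)\le\frac23+\frac13\sigma(3\xi)$, which gives $G(3)\le2/3$. $\square$

## 6 Examples

Table 1 evaluates (4) for four activation functions. Decimal entries are rounded.

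Table 1. Noise thresholds.

| $\sigma(\xi)$ | $G(\lambda)$ | $\varepsilon_\sigma$, free | $\varepsilon_\sigma$, confined | $G(3)/2$ |
|---|---|---|---|---|
| $e^{-\xi^2}$ | see (9) | $0.2905$ | $0.3353$ | $0.3377$ |
| $\max(0,1-\xi)$ | $1-1/\lambda$ | $1-1/\sqrt2$ | $1/3$ | $1/3$ |
| $1/(1+\xi^2)$ | $(\lambda-1)/(\lambda+1)$ | $1/4$ | $1-1/\sqrt2$ | $1/4$ |
| $e^{-\xi}$ | $(1-1/\lambda)\lambda^{-1/(\lambda-1)}$ | $0.2191$ | $0.2594$ | $0.1925$ |

By comparison, the bound (8) for one-unit gates is about $0.170$ for the Gaussian function. For $1/(1+\xi^2)$ it is $1/8$, exactly half of the threshold.

To illustrate Theorem 3, take the Gaussian function with free noise $\varepsilon=1/4$. In Lemma 2 the center is zero, and we choose $b=1/2$ and $\delta=0.05$. Since $e^{-0.36}>0.697$ and $e^{-1.96}<0.141$, we may use
$$J_0=[0.447,\,1.25],\qquad J_1=[-0.25,\,0.391].$$
In Lemma 1 take $\xi_0=0.225$ and $\xi_1=1.8$, so that $d_n=0.056\,(9/8)^n$. The first 24 units suffice to cover $J_0$, and the first 22 suffice to cover $J_1$. Thus 47 units per gate give a simulation that never errs under noise $1/4$.

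## 7 Conclusions and Open Problems

The robustness of the RBF neuromata of [12] can be raised to every level below the root of (4), at the cost of a constant factor in size. No network with one output unit and monotone norms can go further.

When all units may be read, our result is exact only under the assumptions of Corollary 11, which the Gaussian function does not satisfy. For it, Theorems 3 and 10 place the threshold between $0.3352$ and $0.3378$ for confined noise, and between $0.2904$ and $0.3378$ for free noise. We conjecture that it equals $\varepsilon_\sigma$ in both cases.

The exact threshold for the Euclidean norm remains open. So does the threshold when each connection is perturbed separately, since Lemma 1 needs all units of a bundle to read the same state.
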